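# Sharp level and power of the bivariation test for domains of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olivero and Talay test the Gaussian domain of attraction against the other stable domains by cutting a sample of size $m$ into $n$ blocks. Their theorem sends $m$ to infinity first and $n$ afterwards. We let $m$ and $n$ grow together. We give an explicit condition on $(m,n)$ which ensures the nominal level, and prove that it is necessary, apart from some laws with a finite fourth moment. For every law attracted by a stable law of index $\alpha\in(2/3,2)$, the type II error is equivalent to an explicit constant times $n^{-5/2}$. This can fail for every $\alpha<2/3$. A small change of the rejection region makes the type II error exponentially small. Finally, no consistent test keeps its level on the whole Gaussian domain of attraction.

## 1. Introduction

Suppose that a simulation produces independent copies $X_1,\dots,X_m$ of a non-degenerate random variable $X$, and that one needs to know whether their mean has Gaussian fluctuations. Hawkins [8] showed that the finiteness of a moment cannot be tested without restrictions on the law. Motivated by singular McKean–Vlasov particle systems, Olivero and Talay [11] assumed that $X$ lies in the domain of attraction $\mathrm{DA}(\alpha)$ of a stable law, and tested
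$$\mathbf H_0:\ X\in \mathrm{DA}(2)\qquad\text{against}\qquad \mathbf H_1:\ X\in\mathrm{DA}(\alpha)\text{ for some }0<\alpha<2 .$$

Their statistic adapts the jump test of Barndorff-Nielsen and Shephard [1]. Set
$$I_i=\Big\{\Big\lfloor \tfrac{m(i-1)}n\Big\rfloor+1,\dots,\Big\lfloor \tfrac{mi}n\Big\rfloor\Big\},\qquad D_i=\sum_{j\in I_i}(X_j-\overline X_m),\qquad \widehat{\mathscr S}_n^m=\frac{\sum_{i<n}|D_i||D_{i+1}|}{\sum_{i\le n}D_i^2},$$
with $0/0=0$. Fix $q\in(0,1)$, and let $z$ be the standard normal quantile of order $1-q/2$. With $r=2/\pi$ and $\sigma_\pi^2=1+4/\pi-20/\pi^2$, the rejection region is
$$C_{n,m}=\big\{|\widehat{\mathscr S}_n^m-r|>z\sigma_\pi/\sqrt n\big\}.$$

The main theorem of [11] states that $\limsup_n\limsup_m\mathbb P(C_{n,m})\le q$ under $\mathbf H_0$, and that $\lim_n\lim_m\mathbb P(C_{n,m})=1$ under $\mathbf H_1$. It does not say how large $n$ may be for a given $m$, and the conclusion of [11] raises this question. For the type II error, [11] offers a heuristic bound of order $n^{1-2/\alpha}$, together with simulations suggesting exponential decay. We know of no later work which settles either point.

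Our answer involves two quantities. Write $k=m/n$. For $X\in\mathrm{DA}(2)$, let $U(x)=\mathbb E[(X-\mathbb EX)^2;|X-\mathbb EX|\le x]$, and choose $a=a(k)\to\infty$ with $kU(a)/a^2\to1$. If the variance is finite, one may take $a^2=k\operatorname{Var}X$. Define
$$\Lambda=\Lambda_{n,m}=\frac m{\sqrt n}\,\mathbb E\min\big(Z^4,Z^2,\sqrt n\big),\qquad Z=\frac{X-\mathbb EX}{a}.$$
Call $X$ *exceptional* if $\mathbb EX^4<\infty$ and either $X$ is lattice or its standardized cumulants satisfy $\kappa_4=\kappa_3^2$.

For $u\in\mathbb R^3$, let $b(u)=u_2(u_1+u_3)$. For $0<\alpha<2$, define
$$K_\alpha=\frac{2\alpha^2}{r^2\,\Gamma(\frac{3\alpha}2)\,\Gamma(1-\frac\alpha2)^3}\int \frac{b(u)\,\big(b(u)/r-1\big)^{3\alpha/2-1}}{(u_1u_2u_3)^{1+\alpha}}\,du .$$
The integral is a surface integral over the unit vectors $u\in(0,\infty)^3$ with $b(u)>r$. We shall see that $0<K_\alpha<\infty$.

**Theorem 1.1.** *Let $(m,n)$ run through any sequence with $n\to\infty$ and $m/n\to\infty$.*

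1. *Let $X\in\mathrm{DA}(2)$. If $\Lambda\to0$, then $\mathbb P(C_{n,m})\to q$. If $X$ is not exceptional, then $\liminf\mathbb P(C_{n,m})\ge q$, and*
$$\mathbb P(C_{n,m})\to q\iff\Lambda\to0,\qquad\quad \mathbb P(C_{n,m})\to1\iff\Lambda\to\infty .$$

2. *Let $X\in\mathrm{DA}(\alpha)$. If $2/3<\alpha<2$, then*
$$1-\mathbb P(C_{n,m})\sim 2z\sigma_\pi K_\alpha\,n^{-5/2}.$$
*If $0<\alpha\le2/3$, then*
$$(2z\sigma_\pi K_\alpha+o(1))\,n^{-5/2}\le1-\mathbb P(C_{n,m})\le n^{-2-3\alpha/4+o(1)} .$$
*For each $\alpha<2/3$, some $X\in \mathrm{DA}(\alpha)$ attains the upper exponent when $n=\lfloor\sqrt m\rfloor$.*

3. *Let $C^*_{n,m}=C_{n,m}\cup\{(\sum_i|D_i|)^2\le\frac n2\sum_iD_i^2\}$. If $X\in\mathrm{DA}(2)$ and $\Lambda\to0$, then $\mathbb P(C^*_{n,m})\to q$. Under $\mathbf H_1$ there is $c>0$ such that eventually $1-\mathbb P(C^*_{n,m})\le e^{-cn}$.*

For fixed $n$, $\Lambda_{n,m}\to0$ as $m\to\infty$, by (4.1) below. A diagonal argument therefore recovers the level and the consistency proved in [11].

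The exponent $5/2$ has a simple origin. Two adjacent large blocks cannot raise the statistic above $1/2<r$, whereas three can raise it to $1/\sqrt2>r$. Three large blocks are adjacent with probability of order $n^{-2}$, and the acceptance window has width of order $n^{-1/2}$. So the exponential decay fitted in [11] for moderate $n$ does not persist, unless the region is modified as in part 3.

The condition $\Lambda\to0$ depends on the law of $X$. Neither a data-driven choice of $n$ nor another statistic can remove every such restriction.

**Theorem 1.2.** *Let $\phi_m:\mathbb R^m\to[0,1]$ be tests such that $\mathbb E\phi_m(X_1,\dots,X_m)\to1$ for every law in $\mathbf H_1$. Then $\limsup_m\mathbb E\phi_m(X_1,\dots,X_m)=1$ for some law in $\mathbf H_0$.*

**Plan of the paper.** Section 2 collects classical facts and notation. Section 3 discusses the choice of $n$ and proves Theorem 1.2. Sections 4, 5 and 6 prove the three parts of Theorem 1.1. Two estimates for a single block are proved in the Appendix.

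## 2. Reminders on domains of attraction, and notation

We use the following facts from [2, 5].

- **(R1)** If $X\in\mathrm{DA}(2)$ and $\mathbb EX=0$, then $U$ is slowly varying, and $x\,\mathbb E[|X|;|X|>x]+x^{-2}\,\mathbb E[X^4;|X|\le x]=o(U(x))$.
- **(R2)** If $X\in\mathrm{DA}(\alpha)$ with $\alpha<2$, then $\mathbb P(|X|>x)$ is regularly varying with index $-\alpha$, and $\mathbb E[X^2;|X|\le x]=O(x^2\mathbb P(|X|>x))$. There is a regularly varying function $a(\cdot)$ of index $1/\alpha$ with $t\,\mathbb P(|X|>a(t))\to1$. The sums $\sum_{j\le l}(X_j-\mathbb E[X;|X|\le a(l)])/a(l)$ converge to an $\alpha$-stable law.
- **(R3)** A positive variable whose tail is regularly varying with index $-\alpha\in[-2,0)$ belongs to $\mathrm{DA}(\alpha)$.
- **(R4)** (Potter's bounds.) If $f$ is regularly varying with index $\beta$ and $\varepsilon>0$, then $f(y)/f(x)\le2\max\{(y/x)^{\beta+\varepsilon},(y/x)^{\beta-\varepsilon}\}$ for all large $x,y$.

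We also use Esseen's inequality [12]: $\mathbb P(|W|\le\ell)\le C\ell\int_{|t|\le1/\ell}|\mathbb Ee^{itW}|\,dt$ for every real random variable $W$ and every $\ell>0$.

For $y\in\mathbb R^n$, with $y_0=y_{n+1}=0$, put
$$B(y)=\sum_i|y_i||y_{i+1}|,\qquad Q(y)=\|y\|^2,\qquad R=B/Q,\qquad \Delta=rQ-B .$$
Let $k_i=|I_i|\in\{\lfloor k\rfloor,\lceil k\rceil\}$. Both rejection regions are invariant under affine changes of the data. For any constants $a>0$ and $d$, we may thus write $\widehat{\mathscr S}_n^m=R(D)$ with
$$Y_i=\sum_{j\in I_i}\frac{X_j-d}a,\qquad S=\sum_iY_i,\qquad D_i=Y_i-\frac{k_i}mS. \tag{2.1}$$
The $Y_i$ are independent and have at most two different laws, so all statements about one block are uniform in $i$. Positive constants $c,C$ may depend on $q$ and on the law of $X$. Inequalities are meant to hold far enough along the sequence. We write $o_P(W)$ for $o_P(1)\,W$, and likewise for $O_P$.

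## 3. How many blocks may one use?

Write the expectation in $\Lambda$ as an integral of $\mathbb P(|Z|>t)$. In the first two lines below $a^2\asymp k$, and in the third $a^2\asymp k\log k$. This gives:

| Law of $X$ | Order of $\Lambda$ | $\Lambda\to0$ if and only if |
|---|---|---|
| $\mathbb EX^4<\infty$ | $\sqrt n/k$ | $n=o(m^{2/3})$ |
| $\mathbb P(\lvert X\rvert>x)\asymp x^{-\beta}$, $2<\beta<4$ | $\sqrt n\,k^{1-\beta/2}$ | $n=o(m^{(\beta-2)/(\beta-1)})$ |
| $\mathbb P(\lvert X\rvert>x)\sim cx^{-2}$ | $\sqrt n\,\log n/\log k$ | $n=o((\log m/\log\log m)^2)$ |

For example, [11] simulates $X=|G|^{-0.45}$ with $G$ standard normal. The threshold is then $m^{2/11}$, about $43$ for $m=10^9$. This is consistent with the finding there that $n=10$ was the best value tried.

Some exception is needed in part 1 of Theorem 1.1. If $X$ is Gaussian and $n$ divides $m$, the law of the statistic does not depend on $m$.

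**Proof of Theorem 1.2.** We use a diagonal construction of a kind familiar from non-testability results such as [4, 8]. Fix $0<\alpha_1<\alpha_2<\cdots\uparrow2$ and $x_1=1$. Given $x_1<\dots<x_j$, let $F_j$ be the law on $[1,\infty)$ with tail $\exp(-\int_1^x\alpha^{(j)}(u)\,du/u)$. Here $\alpha^{(j)}=\alpha_l$ on $[x_l,x_{l+1})$ for $l<j$, and $\alpha^{(j)}=\alpha_j$ on $[x_j,\infty)$.

Since $F_j\in\mathrm{DA}(\alpha_j)$, there is $m_j\ge j$ with $\mathbb E_{F_j}\phi_{m_j}\ge1-1/j$. Choose $x_{j+1}>2x_j$ such that $m_jF_j((x_{j+1},\infty))\le1/j$.

The limit law $F$ has a regularly varying tail of index $-2$, so $F\in\mathrm{DA}(2)$. It agrees with $F_j$ on $[1,x_{j+1}]$. Samples of size $m_j$ from $F$ and $F_j$ are therefore within $1/j$ in total variation, and $\mathbb E_F\phi_{m_j}\ge1-2/j$. ∎

**Remark 3.1 (Related tests).** Jurečková and Picek [10] test the tail index against a prescribed value. Trapani [14] gives a randomized test whose null hypothesis is an infinite moment. The bootstrap diagnostic of Cavaliere, Fanelli and Georgiev [3] detects infinite variance in a joint limit of the sample size and the number of bootstrap draws. It relies on a sufficient rate condition, verified under slightly more than two moments. These results concern other statistics and do not imply ours.

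## 4. The level: proof of part 1

### 4.1. Truncation and bias

Assume $\mathbb EX=0$, and let $Z_j=X_j/a$. By (R1),
$$k\,\mathbb E[Z^2;|Z|\le1]\to1,\qquad k\,\mathbb E[Z^4;|Z|\le1]\to0,\qquad k\,\mathbb E[|Z|;|Z|>1]\to0. \tag{4.1}$$
Put $v=n^{1/4}$, $Z'=Z\mathbf 1_{|Z|\le v}$, $\mu=\mathbb EZ'$ and $\zeta=Z'-\mu$. Define
$$Y_i'=\sum_{j\in I_i}\zeta_j,\qquad Y_i''=\sum_{j\in I_i}Z_j\mathbf 1_{|Z_j|>v},\qquad \lambda=k\,\mathbb E\min(Z'^4,Z'^2),\qquad p=m\,\mathbb P(|Z|>v).$$
Then $Y=Y'+Y''$ has the form (2.1), and $\Lambda=\sqrt n\,\lambda+p$. From (4.1), and Jensen's inequality for the lower bound on $\lambda$,
$$k\mu\to0,\qquad c/k\le\lambda=o(v),\qquad p=o(n),\qquad \mathbb E|Y_i''|\to0 .$$
Since $Z'^4\le\sqrt n\min(Z'^4,Z'^2)$, we also have
$$w_i:=\mathbb EY_i'^2=(1+\lambda)(1+o(1)),\qquad \mathbb EY_i'^4\le3w_i^2+C\sqrt n\,\lambda. \tag{4.2}$$

Both $Y_i$ and $Y_i'$ differ by $o(1)$ in $L^1$ from the centered sum of the $Z_j\mathbf 1_{|Z_j|\le1}$, $j\in I_i$. By (4.1) and Lyapunov's theorem, they converge in law to $N(0,1)$ and are uniformly integrable. In particular $e_i:=\mathbb E|Y_i'|\to\sqrt r$.

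The next lemma is proved in Appendix A.

**Lemma 4.1.**

(a) *In all cases, $|rw_i-e_i^2|\le C\lambda$.*

(b) *If $\mathbb EX^4=\infty$, then $rw_i-e_i^2\ge c\lambda$.*

(c) *If $\mathbb EX^4<\infty$ and $X$ is not lattice, then $k(rw_i-e_i^2)\to r(\kappa_4-\kappa_3^2)/12$.*

Set $F=\Delta(Y')/\sqrt n$ and $V=Q(Y'')/\sqrt n$.

**Lemma 4.2.** *We have*
$$\operatorname{Var}F\le C(1+\Lambda),\qquad Q(Y')/n=(1+\lambda)(1+o_P(1)),\qquad |\mathbb EF|\le C\Lambda+o(1).$$
*If $\mathbb EX^4=\infty$, then $\mathbb EF\ge c\sqrt n\,\lambda$. If $\mathbb EX^4<\infty$ and $X$ is not exceptional, then $p\to0$ and $|\mathbb EF|\ge c\Lambda-o(1)$.*

*Proof.* The first two claims follow from (4.2) and $\lambda=o(v)$, because the summands are 1-dependent. Next,
$$\sqrt n\,\mathbb EF=\sum_i(rw_i-e_i^2)+\tfrac12\sum_{i<n}(e_i-e_{i+1})^2+\tfrac12(e_1^2+e_n^2).$$
Here $(e_i-e_{i+1})^2\le(\mathbb E|\zeta|)^2\le C/k\le C\lambda$. Parts (a) and (b) of Lemma 4.1 now give the third and fourth claims.

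If $\mathbb EX^4<\infty$, then $\lambda\asymp1/k$ and $p\le k\,\mathbb EZ^4=O(1/k)$, so $\Lambda\asymp\sqrt n/k$. Moreover $e_i=\sqrt{rw_i}+O(1/k)$ by (a), whence $(e_i-e_{i+1})^2=O(k^{-2})$. The last claim follows from (c). ∎

### 4.2. Large observations and the sample mean

**Lemma 4.3.** *We have*
$$\frac{\Delta(D)}{\sqrt n}=F+rV+o_P(1+\Lambda+V),\qquad \frac{Q(D)}{\sqrt n}=\frac{Q(Y')}{\sqrt n}+V+o_P(1+\Lambda+V).$$

*Proof.* We first prove both formulas with $Y$ in place of $D$. Let $\mathcal J$ be the set of blocks containing some $j$ with $|Z_j|>v$, so that $\mathbb E|\mathcal J|\le p$. Let $\rho^2=\sum_{i\in\mathcal J}(Y_{i-1}'^2+Y_i'^2+Y_{i+1}'^2)$. If $|Z_j|>v$, then $\zeta_j=-\mu$, and the other summands are independent of $Z_j$. Hence $\mathbb E\rho^2\le Cp(1+\lambda)$.

By the Cauchy–Schwarz inequality,
$$|Q(Y)-Q(Y')-Q(Y'')|\le2\rho\|Y''\|,\qquad |B(Y)-B(Y')|\le2\rho\|Y''\|+B(Y'').$$
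Since $1+\lambda=o(\sqrt n)$, we have $\rho\|Y''\|=\sqrt n\,o_P(p+V)$. Given the even blocks, the mean of $B(Y'')$ is at most $2\max_i\mathbb E|Y_i''|\sum_{i\text{ even}}|Y_i''|$. Thus $B(Y'')=o_P(\|Y''\|_1)$. Finally, $\|Y''\|_1\le|\mathcal J|+\sqrt n\,V$. This proves the formulas for $Y$.

We now pass to $D$. Let $\tilde S=\sum_i(k_i/k)Y_i$. Then
$$|Q(D)-Q(Y)|\le C\,\frac{S^2+\tilde S^2}n\le O_P(1+\lambda)+C\,\frac{|\mathcal J|}n\,Q(Y'')=\sqrt n\,o_P(1+V).$$
Also $\mathbb E|S|/n\to0$, and $|S|\le|\sum_iY_i'|+\|Y''\|_1=\sqrt n\,O_P(1+\Lambda+V)$. It remains to show that $B(D)-B(Y)=o_P(|S|)$.

If $|s|,|s'|\le\varepsilon$, then
$$\begin{aligned}&\big|\,|y-s||y'-s'|-|y||y'|+s\operatorname{sgn}(y)|y'|+s'\operatorname{sgn}(y')|y|\,\big|\\&\qquad\le\max(|s|,|s'|)\,\big(2|y'|\mathbf 1_{|y|\le\varepsilon}+2|y|\mathbf 1_{|y'|\le\varepsilon}+\varepsilon\big).\end{aligned}$$
Apply this to the shifts $k_iS/m$, which are at most $\varepsilon$ in modulus with probability tending to one. The linear terms of $B(D)-B(Y)$ add up to
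$$-\frac Sn\sum_i\frac{k_i}k\operatorname{sgn}(Y_i)\,(|Y_{i-1}|+|Y_{i+1}|).$$
This is $o_P(|S|)$, since the summands are 2-dependent, uniformly integrable, and have means tending to zero. The remainders add up to at most $|S|$ times a nonnegative variable of mean at most $C\varepsilon+o(1)$. Let $\varepsilon\to0$. ∎

We shall also use that $V\ge N_1$, where $N_1$ counts the blocks containing exactly one $j$ with $|Z_j|>v$. It is a sum of independent indicators, and $\mathbb EN_1=p(1+o(1))$.

### 4.3. End of the proof of part 1

Let $\mathcal T=\sqrt n\,(r-R(D))$, which equals $(\Delta(D)/\sqrt n)/(Q(D)/n)$ when $D\neq0$. The test rejects when $|\mathcal T|>z\sigma_\pi$. By passing to subsequences, it suffices to treat two cases.

**Case 1: $\Lambda\to\infty$ and $X$ is not exceptional.** We have $F=\mathbb EF+o_P(\Lambda)$ and $V\ge N_1=p+o_P(\Lambda)$. If $\mathbb EX^4=\infty$, Lemmas 4.2 and 4.3 give $\Delta(D)/\sqrt n\ge c(\Lambda+V)$ with probability tending to one. If $\mathbb EX^4<\infty$, then $\mathbb P(V=0)\to1$, and the same bound holds for $|\Delta(D)|/\sqrt n$.

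In both situations, $Q(D)/n\le C(1+(\Lambda+V)/\sqrt n)$ with probability tending to one. Hence $|\mathcal T|\ge c\min(\Lambda,\sqrt n)$ with probability tending to one, and $\mathbb P(C_{n,m})\to1$.

**Case 2: $\Lambda$ is bounded.** Now $w_i\to1$ and $\mathbb EY_i'^4\le C$. We split off an independent Gaussian term.

Let $M\to\infty$ so slowly that $\mathbb E[Y_i'^4;|Y_i'|\le M]\to3$, and put $E_i=\{|Y_i'|>M\}\cup\{i\in\mathcal J\}$. Then $\mathbb P(E_i)\to0$. The law of $Y_i'$ given $E_i^c$ converges to $N(0,1)$ together with its fourth moment, hence in the Wasserstein distance of order 4.

Using independent extra randomness for each block, define $G_i$ as follows. On $E_i^c$, it is the standard normal variable obtained from $Y_i'$ by the quantile coupling for this conditional law. On $E_i$, it is a fresh standard normal variable. Since $Y_i''=0$ on $E_i^c$, the $G_i$ are i.i.d. $N(0,1)$ and independent of the family $(\mathbf 1_{E_i},Y_i'\mathbf 1_{E_i},Y_i'')_i$. Furthermore,
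$$\mathbb E(Y_i'\mathbf 1_{E_i^c}-G_i)^4\to0,\qquad \mathbb E(Y_i'-G_i)^2\to0. \tag{4.3}$$
Set
$$\mathcal N=\frac{\Delta(G)}{\sqrt n},\qquad \Xi'=\mathbb EF+\frac r{\sqrt n}\sum_i\big(Y_i'^2\mathbf 1_{E_i}-\mathbb E[Y_i'^2;E_i]\big),\qquad \Xi=\Xi'+rV .$$
Then $\Xi'$ is bounded in $L^2$, and $\mathcal N$ is independent of $\Xi$. By the central limit theorem for 1-dependent sequences, $\mathcal N$ converges in law to $N(0,\sigma_\pi^2)$; the variance is computed in [11, Section 6.1].

By (4.3), the 1-dependent variables $r(Y_i'^2\mathbf 1_{E_i^c}-G_i^2)-(|Y_i'Y_{i+1}'|-|G_iG_{i+1}|)$ tend to zero in $L^2$. As $\mathbb E\mathcal N\to0$, we get $F=\mathcal N+\Xi'+o_P(1)$. Lemma 4.3 yields
$$\mathcal T=\frac{\mathcal N+\Xi+o_P(1+V)}{(1+o_P(1))(1+V/\sqrt n)} .$$
On $\{V\le L\}$ this is $\mathcal N+\Xi+o_P(1)$. On $\{V>L\}$, both $\mathcal T$ and $\mathcal N+\Xi$ exceed $z\sigma_\pi$, outside an event whose upper limiting probability tends to zero as $L\to\infty$. By independence,
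$$\mathbb P(C_{n,m})=\mathbb E\,\Pi(\Xi)+o(1),\qquad \Pi(y):=\mathbb P(|\sigma_\pi G_1+y|>z\sigma_\pi).$$

The function $\Pi$ is continuous and strictly increasing in $|y|$, with $\Pi(0)=q$. Therefore $\liminf\mathbb P(C_{n,m})\ge q$, and $\mathbb P(C_{n,m})\to q$ if and only if $\Xi\to0$ in probability. Also $\limsup\mathbb P(C_{n,m})<1$, because $\Xi'$ is tight and $\mathbb P(V=0)\ge(1-p/m)^m\ge c$.

Suppose that $\Lambda\to0$. Then $\mathbb EF\to0$ and $\mathbb P(V\ne0)\to0$. By (4.2) and (4.3), $\mathbb E[Y_i'^4;E_i]\to0$. Hence $\Xi\to0$ in probability.

Conversely, suppose that $\Xi\to0$ in probability and that $X$ is not exceptional. The variable $\Xi'+r\min(V,1)$ is bounded in $L^2$ and is at most $\Xi$. Therefore
$$\limsup\big(\mathbb EF+r\,\mathbb P(N_1\ge1)\big)\le0 .$$
If $\mathbb EX^4=\infty$, Lemma 4.2 then forces $\sqrt n\,\lambda\to0$ and $p\to0$. If $\mathbb EX^4<\infty$, then $V\to0$ and $\Xi'\to0$ in probability, so $\mathbb EF\to0$, and Lemma 4.2 applies again. In both situations $\Lambda\to0$. ∎

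## 5. The type II error: proof of part 2

### 5.1. Block tails and the sample mean

Let $X\in\mathrm{DA}(\alpha)$ with $\alpha<2$. In this section,
$$Z_j=\frac{X_j}{a(m)},\qquad \mu=\mathbb E[Z;|Z|\le1],\qquad Y_i=\sum_{j\in I_i}(Z_j-\mu),\qquad \xi_i=|Y_i|,\qquad H(x)=m\,\mathbb P(|Z|>x).$$
Fix $\theta$ with $1/2<\theta<\min(1,1/\alpha)$, and let $x_0=n^{-\theta}$. By (R4), $x_*:=a(k)/a(m)=n^{-1/\alpha+o(1)}=o(x_0)$. As $a(k)\to\infty$, Potter's bounds apply to $H$ on $[x_*,\infty)$. Moreover $H(1)\to1$, and for each $y>0$, $H(yx)/H(x)\to y^{-\alpha}$ uniformly in $x\ge x_*$.

The next lemma is Heyde's one-big-jump estimate [9]. Appendix B proves it for our centering.

**Lemma 5.1.** *We have $n\,\mathbb P(\xi_i>x)/H(x)\to1$, uniformly in $x\ge x_0$.*

Call an event *negligible* if its probability is $O(n^{-L})$ for every $L$. Since $H(x_0)=n^{\theta\alpha+o(1)}$, Chernoff's bound gives $\eta>0$ such that, outside a negligible event,
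$$\#\{i:\xi_i>x_0\}\le n^{1-\eta}. \tag{5.1}$$

Put $T(x)=\sum_j\min(\xi_j,x)^2$. For $x_0\le x\le1$,
$$\mathbb ET(x)\le x_0^{2-1/\theta}+4\int_{x_0}^xtH(t)\,dt\le Cx^{2\kappa}$$
with a fixed $\kappa\in(0,1)$. For $x\ge1$, $T(x)\le x^2T(1)$. A sum $W$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^W\le e^{2\mathbb EW}$. Hence
$$\mathbb Ee^{T(x)/x^{2\kappa}}\le C\quad(x_0\le x\le1),\qquad \mathbb Ee^{T(x)/x^2}\le C\quad(x\ge1). \tag{5.2}$$
Lemma 5.1 also gives, for $x\ge x_0$ and every set $J$ of at least $n/3$ indices,
$$\mathbb P\big(\max_{j\in J}\xi_j\le x\big)\le e^{-H(x)/4}. \tag{5.3}$$

**Lemma 5.2.** *There is $\eta'>0$ such that $|R(D)-R(\xi)|\le n^{-1/2-\eta'}$ outside a negligible event.*

*Proof.* The sum $S$ is tight by (R2), and $\sum_iY_i\mathbf 1_{\xi_i>1}$ is tight by Lemma 5.1. Thus $S_1=\sum_iY_i\mathbf 1_{\xi_i\le1}$ is tight. Its variance is at most $\mathbb ET(1)\le C$, so its mean is bounded.

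Fix a small $\varepsilon>0$. By Bernstein's inequality and (5.3), outside a negligible event,
$$|S_1|\le n^\varepsilon,\qquad\#\{i:\xi_i>1\}\le n^\varepsilon,\qquad\|Y\|\ge n^{-\varepsilon}.$$
Together with (5.1) and the Cauchy–Schwarz inequality, this gives
$$|S|\le2n^{2\varepsilon}\|Y\|,\qquad \|Y\|_1\le\big(n^{1-\theta+\varepsilon}+n^{(1-\eta)/2}\big)\|Y\|.$$
Finally, $|B(D)-B(Y)|+|Q(D)-Q(Y)|\le C|S|\,\|Y\|_1/n$. Since $\theta>1/2$, the lemma follows for $\varepsilon$ small enough. ∎

It therefore suffices to estimate the probability of
$$\mathcal A=\{|R(\xi)-r|\le h\}$$
for an arbitrary sequence $h\sim z\sigma_\pi/\sqrt n$. In the rest of this section, $B$, $Q$ and $\Delta$ are evaluated at $\xi$.

### 5.2. A local limit theorem

The law of $X$ need not have any local regularity. The smoothing will come from the many blocks of moderate size.

Fix $1<i<n$, and write $\xi^{(i)}=(\xi_{i-1},\xi_i,\xi_{i+1})$. Split the indices outside this triple into two *classes*, the even ones and the odd ones. For a class $J$, let $\mathcal F_J=\sigma(\xi_j:j\notin J)$ and $c_j=\xi_{j-1}+\xi_{j+1}$.

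Let $\Omega_{i,J}$ be the event that at least $n/3$ indices $j\in J$, not adjacent to the triple, satisfy $c_j\le2x_0$. It belongs to $\mathcal F_J$ and is independent of $\xi^{(i)}$. By (5.1), all these events hold simultaneously outside a negligible event.

**Lemma 5.3.** *On $\Omega_{i,J}$,*
$$\big|\mathbb E[e^{it\Delta}\mid\mathcal F_J]\big|\le Ce^{-c|t|^{\alpha/4}}\quad(|t|\le n),\qquad \mathbb P(|\Delta|\le\ell\mid\mathcal F_J)\le C\ell\quad(\ell\ge1/n).$$

*Proof.* Given $\mathcal F_J$, $\Delta$ is a constant plus the sum of the independent terms $r\xi_j^2-c_j\xi_j$, $j\in J$. Let $1\le|t|\le n$ and $y=|t|^{-1/2}$, so that $x_0/y\to0$ uniformly. Suppose that $c_j\le2x_0$, and consider the phase $|t|(r\xi_j^2-c_j\xi_j)$.

On $\{\xi_j\le x_0\}$, whose probability tends to one, the phase is $o(1)$. On $\{y<\xi_j\le2y\}$, whose probability is at least $cH(y)/n$, it lies in $[r-o(1),4r]$. Note that $4r<\pi$.

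Using an independent copy of $\xi_j$, we see that the characteristic function $\varphi_j$ of this term satisfies
$$1-|\varphi_j(t)|^2\ge cH(y)/n\ge c|t|^{\alpha/4}/n .$$
Multiplying $n/3$ such bounds proves the first claim. The second follows from Esseen's inequality. ∎

Let $\mathcal W$ be the positive stable variable with $\mathbb Ee^{-s\mathcal W}=\exp(-\Gamma(1-\frac\alpha2)s^{\alpha/2})$. Let $f$ be its density, which is continuous on $\mathbb R$.

**Lemma 5.4.** *Uniformly in $i$ and in $x$ in compact subsets of $(0,\infty)^3$,*
$$\frac1{2h}\,\mathbb P(\mathcal A\mid\xi^{(i)}=x)\to\Psi(x):=\frac{b(x)}{r^2}\,f\Big(\frac{b(x)}r-\|x\|^2\Big).$$

*Proof.* Take any sequence of indices $i$, and fix the triple at values $x'\to x$. Write $Q=\|x'\|^2+Q'$ and $B=b(x')+B'$. By Lemma 5.1 and the bound on $\mathbb ET$,
$$\sum_{|j-i|>1}\mathbb E\big(1-e^{-s\xi_j^2}\big)\to\int_0^\infty(1-e^{-sy^2})\,\alpha y^{-\alpha-1}dy=\Gamma(1-\tfrac\alpha2)s^{\alpha/2}.$$
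So $Q'$ converges in law to $\mathcal W$.

Let $\delta=n^{-1/16}$, so that $H(\delta)^2\le n^{1/4}$. The probability that some product in $B'$ has both factors larger than $\delta$ is $O(H(\delta)^2/n)=o(h)$. If there is no such product, then $B'\le2(Q\sum_j\xi_j^2\mathbf 1_{\xi_j\le\delta})^{1/2}$. By (5.2), the last sum is at most $\delta^\kappa$ outside a negligible event. Since $Q\ge\|x'\|^2$, there is a deterministic sequence $\varepsilon_n\to0$ such that
$$B'\le\varepsilon_nQ\quad\text{with probability }1-o(h). \tag{5.4}$$
In particular, $\Delta$ converges in law to $r(\|x\|^2+\mathcal W)-b(x)$. The density of this limit at zero is $f_0=r^{-1}f(b(x)/r-\|x\|^2)$.

We use band-limited test functions, as in Stone [13]. Let $g$ be continuous and integrable, with compactly supported Fourier transform $\hat g$. Lemma 5.3 and dominated convergence give
$$\frac1h\,\mathbb Eg(\Delta/h)=\frac1{2\pi}\int\hat g(ht)\,\mathbb Ee^{it\Delta}\,dt\to f_0\int g .$$
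Indeed, the range of integration is $|t|=O(\sqrt n)$, so the complement of $\Omega_{i,J}$ contributes $o(1)$. The indicator of an interval lies between two such functions whose integrals are arbitrarily close [15]. Hence $\mathbb P(|\Delta|\le yh)/(2h)\to yf_0$ for each $y>0$.

Now $\mathcal A=\{|\Delta|\le hQ\}$. On the event in (5.4), each of the inequalities $|\Delta|\le hQ$ and $|\Delta|\le yh$ forces $Q=b(x)/r+o(1)$. On that event, $\mathcal A$ is therefore squeezed between the events $\{|\Delta|\le yh\}$ with $y=b(x)/r\pm\varepsilon$. Let $\varepsilon\to0$. ∎

### 5.3. Three adjacent large blocks are needed

For $M>1$, let $\mathcal A_i=\mathcal A\cap\{\xi^{(i)}\in[1/M,M]^3\}$ and $\mathcal R_M=\mathcal A\setminus\bigcup_i\mathcal A_i$.

**Lemma 5.5.** *If $\alpha>2/3$, then $\lim_{M\to\infty}\limsup n^2h^{-1}\mathbb P(\mathcal R_M)=0$. If $\alpha\le2/3$, then $\mathbb P(\mathcal R_M)\le n^{-2-3\alpha/4+o(1)}$.*

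*Proof.* Let $\nu_i=\min(\xi_{i-1},\xi_i,\xi_{i+1})$ and $\nu=\max_i\nu_i$. The indices with $\xi_j>\nu$ form runs of length at most two. Consequently,
$$B\le Q/2+2\sqrt{Q\,T(\nu)}.$$
On $\mathcal A$ we have $B\ge0.6\,Q$, and hence $Q\le400\,T(\nu)$.

Given $i$ and a class $J'$, put $T'(x)=3x^2+\sum_{j\in J'}\min(\xi_j,x)^2$. This variable is independent of $\xi^{(i)}$ and satisfies (5.2). Splitting according to whether $T'(x)>x^\kappa$, and using (5.2) and (5.3), we obtain
$$\mathbb P\big(\max_{j\in J'}\xi_j^2\le800\,T'(x)\big)\le Ce^{-cx^{-c}},\qquad x_0\le x\le1. \tag{5.5}$$
The same argument, applied to $T(2x_0)$, shows that $\mathcal A\cap\{\nu\le2x_0\}$ is negligible.

Suppose that $\mathcal R_M$ holds and $\nu>2x_0$. Take $i$ with $\nu_i=\nu$, and $x\in2^{\mathbb Z}$ with $x/2<\nu\le x$. One of the two classes, say $J'$, satisfies $Q\le800\,T'(x)$. Since $\mathcal A_i$ fails, either $x<2/M$ or $Q>M^2$. Thus $\nu_i>x/2$, $|\Delta|\le800\,hT'(x)$, and the event
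$$\mathcal E_x=\big\{\max_{j\in J'}\xi_j^2\le800\,T'(x)\big\}\cap\big\{x<2/M\ \text{ or }\ 800\,T'(x)>M^2\big\}$$
occurs.

Let $J$ be the other class. Then $\nu_i$, $T'(x)$ and $\mathcal E_x$ are $\mathcal F_J$-measurable. Conditioning on $\mathcal F_J$, using Lemmas 5.3 and 5.1, and summing over $i$, we get
$$\mathbb P(\mathcal R_M)\le O(n^{-3})+\frac C{n^2}\sum_{x\in2^{\mathbb Z},\ x\ge2x_0}\tau_x,$$
where
$$\tau_x=H(x/2)^3\,\max_{i,J'}\mathbb E\big[\min\{1,h(1+T'(x))\};\mathcal E_x\big].$$

For $x\le1$, (5.2), (5.5) and the Cauchy–Schwarz inequality give $\tau_x\le Chx^{-6}e^{-cx^{-c}}$. For $x\ge1$ and any small $\varepsilon>0$, (5.2) gives $\tau_x\le Cx^{-3\alpha+\varepsilon}\min(1,hx^2)$.

If $\alpha>2/3$, the terms $\tau_x/h$ are therefore dominated by a summable sequence which does not depend on $m$, $n$ or $M$. For each fixed $x$, (5.2) shows that $\tau_x/h\to0$ as $M\to\infty$, uniformly in $(m,n)$. This proves the first claim.

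If $\alpha\le2/3$, the same bounds give $\sum_x\tau_x\le C_\varepsilon h^{(3\alpha-\varepsilon)/2}$. This proves the second. ∎

### 5.4. End of the proof of part 2

For fixed $M$, Lemma 5.1 gives $\sum_{i\ne j}\mathbb P(\mathcal A_i\cap\mathcal A_j)=O(n\cdot n^{-4}+n^2\cdot n^{-6})=o(hn^{-2})$. It also shows that $n^3\,\mathbb P(\xi^{(i)}\in dx)$ converges vaguely on $(0,\infty)^3$ to $\alpha^3(x_1x_2x_3)^{-1-\alpha}dx$. By Lemma 5.4 and the Bonferroni inequalities,
$$\frac{n^2}{2h}\,\mathbb P\Big(\bigcup_i\mathcal A_i\Big)\to\alpha^3\int_{[1/M,M]^3}\frac{\Psi(x)\,dx}{(x_1x_2x_3)^{1+\alpha}} . \tag{5.6}$$

Let $M\to\infty$, and use polar coordinates $x=tu$. For $s=b(u)/r-1>0$,
$$\int_0^\infty t^{1-3\alpha}f(st^2)\,dt=\tfrac12s^{3\alpha/2-1}\,\mathbb E\mathcal W^{-3\alpha/2}=\frac{2s^{3\alpha/2-1}}{\alpha\,\Gamma(\frac{3\alpha}2)\,\Gamma(1-\frac\alpha2)^3}.$$
Here we used $\Gamma(\beta)\,\mathbb E\mathcal W^{-\beta}=\int_0^\infty t^{\beta-1}\mathbb Ee^{-t\mathcal W}dt$. For $s\le0$ the integral vanishes. So the right side of (5.6) increases to $K_\alpha$.

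On the unit sphere, $b\le1/2$ on the boundary of the positive octant, and the maximum of $b$ over the octant is $1/\sqrt2$. The critical values of $b$ on the sphere are $0$ and $\pm1/\sqrt2$. As $1/2<r<1/\sqrt2$, it follows that $0<K_\alpha<\infty$. Together with Lemmas 5.2 and 5.5, this proves the equivalence and both bounds.

It remains to show that the upper exponent is attained when $\alpha<2/3$. Let $s=(\pi+\sqrt{\pi^2-8})/2$, so that $2s/(2+s^2)=r$. Let $X$ be a Pareto variable of index $\alpha$, rounded up to the set $\{s^{j+l/j}:j\ge1,\ 0\le l<j\}$. Then $\mathbb P(X>x)\sim x^{-\alpha}$ and $\mathbb P(X=s^j)\ge cs^{-j\alpha}/j$.

Take $n=\lfloor\sqrt m\rfloor$ and $\varepsilon>0$. Choose $j$ such that $x=s^j/a(m)\asymp n^{1/4+\varepsilon}$; then $j\asymp\log n$. For $l\in I_i$, the variable $Y_i-Z_l$ is independent of $Z_l$. With probability tending to one, it and all the other $Z$'s of the block are at most $2x_0$ in modulus. Summing over $l$ gives
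$$\mathbb P(|\xi_i-x|\le2x_0)\ge\frac{c\,x^{-\alpha}}{n\log n},$$
and the same holds with $sx$ in place of $x$.

Consider the event that $\xi^{(i)}$ is within $2x_0$ of $(x,sx,x)$ in each coordinate, that $\xi_{i\pm2}\le x_0$, and that $\sum_{|l-i|>1}\xi_l^2\le L$. For a large constant $L$, the last two conditions hold with probability at least $1/2$, independently of the first. These events are disjoint for distinct $i$. On each of them, $R(\xi)=r+O(x_0/x+x^{-2})=r+o(h)$. Hence
$$\mathbb P(\mathcal A)\ge c\,n^{-2-3\alpha/4-3\alpha\varepsilon}(\log n)^{-3}.$$
Since $\varepsilon$ is arbitrary, the proof is complete. ∎

## 6. An exponentially small type II error: proof of part 3

The added condition uses Geary's ratio [6] of the block sums.

Let $X\in\mathrm{DA}(2)$ and $\Lambda\to0$, and use the notation of Section 4. Then $Q(D)/n\to1$ and $S/n\to0$ in probability. By uniform integrability, $\|D\|_1/n\to\sqrt r$ in probability. Since $r>1/2$, the added event has vanishing probability, and $\mathbb P(C^*_{n,m})\to q$.

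Under $\mathbf H_1$, take $a=a(\lfloor k\rfloor)$ and $d=\mathbb E[X;|X|\le a]=o(a)$ in (2.1). By (R2), $Y_i$ converges in law to a stable variable $\mathcal L$ with $\mathbb E\mathcal L^2=\infty$. Let $\varepsilon=1/12$. Choose $M$ with $\mathbb P(|\mathcal L|\ge M)<\varepsilon^2/2$, and then $M'$ with $\mathbb E\min(\mathcal L^2,M')>2M^2/\varepsilon^2$.

By Hoeffding's inequality, with probability at least $1-e^{-cn}$,
$$\#\{i:|Y_i|>M\}\le\varepsilon^2n\qquad\text{and}\qquad Q(Y)\ge nM^2/\varepsilon^2.$$
On this event, $\|Y\|_1\le Mn+\varepsilon\sqrt n\|Y\|\le2\varepsilon\sqrt n\|Y\|$. Therefore
$$\|D\|_1\le2\|Y\|_1\le\tfrac13\sqrt n\,\|Y\|,\qquad \|D\|\ge\|Y\|-2|S|/\sqrt n\ge\tfrac23\|Y\|.$$
So $\|D\|_1^2\le nQ(D)/4$, and $C^*_{n,m}$ occurs. ∎

## 7. Conclusion

One truncated moment, $\Lambda$, decides how many blocks the test of Olivero and Talay can use. The type II error is polynomial in $n$, and becomes exponentially small after a modification which keeps the asymptotic level.

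Our statements are asymptotic, for a fixed law and independent data. We have not determined the sharp range of $n$ for exceptional laws, for which $n=o(m^{2/3})$ is only shown to be sufficient. Nor have we found the exact order of the type II error for each individual law with $\alpha\le2/3$.

## Appendix A. Proof of Lemma 4.1

We use the Fourier representation of absolute moments, as von Bahr does in [16]. Two-sided bounds for the convergence of moments are due to Hall [7]. We need a version for truncated variables whose original variance may be infinite.

Fix a block, and write $l=k_i$, $w=w_i$ and $e=e_i$. Along a subsequence on which $\lambda$ stays away from zero, (4.2) gives $rw-e^2\sim r\lambda$. So we may assume that $\lambda\to0$, and then $w\to1$.

**Step 1: the odd part.** Let $\psi(x)=\min(x^4,x^2)$, $\chi(x)=\min(|x|^3,|x|)$ and $\gamma=k\,\mathbb E\chi(Z')$. Since $k\mu\to0$ and $\lambda\ge c/k$,
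$$l\,\mathbb E\psi(\zeta)\asymp\lambda,\qquad l\,\mathbb E\chi(\zeta)\le C(\gamma+k^{-2}).$$
As $\chi(x)=\psi(x)^{1/2}\min(1,|x|)$, the Cauchy–Schwarz inequality gives $\gamma^2\le C\lambda$. We claim that
$$\mathbb EX^4=\infty\quad\Longrightarrow\quad k\lambda\to\infty\ \text{ and }\ \gamma^2=o(\lambda). \tag{A.1}$$

First, $k\lambda\ge c\,\mathbb E[X^4;|X|\le a]/U(a)^2$. This diverges if $U$ is bounded. It also diverges if $U$ is unbounded, because $(U(a)-U(M))^2\le\mathbb P(|X|>M)\,\mathbb E[X^4;|X|\le a]$ for every $M<a$.

Next, let $s=\sqrt\lambda$, so that $s\to0$ and $as\to\infty$. Fix $\varepsilon\in(0,1)$. The set $\{|Z|\le\varepsilon s\}$ contributes at most $2\varepsilon s$ to $\gamma$. By the Cauchy–Schwarz inequality, its complement contributes at most $s$ times the square root of
$$k\,\mathbb E[\min(1,Z^2);|Z|>\varepsilon s]\le\frac k{a^2}\big(U(as/\varepsilon)-U(\varepsilon as)\big)+\frac{\varepsilon^2}{s^2}\,k\,\mathbb E[Z^4;|Z|\le1]+k\,\mathbb P(|Z|>1).$$
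By slow variation, the right side is at most $\varepsilon^2+o(1)$. Thus $\gamma\le(3\varepsilon+o(1))s$, which proves (A.1).

**Step 2: large frequencies.** Let $\varphi$ be the characteristic function of $\zeta$. For a small fixed $\delta>0$ and $1\le t\le\delta a$,
$$1-|\varphi(t)|^2\ge ct^2\,\mathbb E\big[(Z_1-Z_2)^2;|Z_1|,|Z_2|\le1/t\big]\ge\frac{ct^2U(a/t)}{a^2}\ge\frac{ct}k,$$
where the last step uses (R4). Hence $|\varphi(t)|^{l-2}\le C\exp(-ct)$ on $[0,\delta a]$.

The function $\Phi=|\varphi|^{2\lfloor l/2\rfloor}$ is a nonnegative characteristic function. The triangular kernel has a nonnegative Fourier transform. So, for every $t_0$,
$$\int\Big(1-\frac{|t|}{\delta a}\Big)_+\Phi(t_0+t)\,dt\le\int\Big(1-\frac{|t|}{\delta a}\Big)_+\Phi(t)\,dt\le C.$$
Thus $|\varphi|^l$ has a bounded integral over every interval of length $\delta a$. Since $a^2\ge ck$,
$$\int_{La}^\infty|\varphi(t)|^l\,\frac{dt}{t^2}\le\frac C{Lk},\qquad L\ge\delta. \tag{A.2}$$

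**Step 3: expansion.** Let $g(t)=\exp(-wt^2/(2l))$. From $|y|=r\int_0^\infty(1-\cos ty)\,t^{-2}dt$, we get
$$\sqrt{rw}-e=r\int_0^\infty\operatorname{Re}(\varphi^l-g^l)\,\frac{dt}{t^2}.$$
We have $l(\varphi-g)=A_1+iA_2+O(t^4/l)$, where
$$A_1=l\,\mathbb E[\cos t\zeta-1+t^2\zeta^2/2],\qquad A_2=l\,\mathbb E[\sin t\zeta-t\zeta].$$
Since $\cos x-1+x^2/2\asymp\psi(x)$ and $|\sin x-x|\le C\chi(x)$,
$$c\lambda\min(t^2,t^4)\le A_1\le C\lambda(t^2+t^4),\qquad |A_2|\le C(\gamma+k^{-2})(t+t^3).$$
Taylor's formula gives
$$|\varphi^l-g^l-lg^{l-1}(\varphi-g)|\le l^2|\varphi-g|^2\max(|\varphi|,g)^{l-2}.$$
Combining these bounds with Step 2,
$$\sqrt{rw}-e=r\int_0^{\delta a}g^{l-1}A_1\,\frac{dt}{t^2}+O\big(k^{-1}+\lambda^2+\gamma^2\big).$$
The integral lies between $c\lambda$ and $C\lambda$. The error is $O(\lambda)$, and by (A.1) it is $o(\lambda)$ when $\mathbb EX^4=\infty$. Multiplying by $\sqrt{rw}+e\to2\sqrt r$ proves (a) and (b).

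**Step 4: finite fourth moment.** For fixed $t$, we now have $kA_1\to(\kappa_4+3)t^4/24$ and $\sqrt k\,A_2\to-\kappa_3t^3/6$. Also $l(g-1)+wt^2/2\sim t^4/(8k)$. Expanding $(\varphi/g)^l$ to second order gives
$$k\operatorname{Re}(\varphi^l-g^l)\to\exp(-t^2/2)\Big(\frac{\kappa_4t^4}{24}-\frac{\kappa_3^2t^6}{72}\Big).$$
As $\lambda+\gamma^2=O(1/k)$, the bounds of Step 3 justify dominated convergence on $[0,\delta a]$.

The characteristic function of $aZ'$ converges uniformly to that of $X$. If $X$ is not lattice, $|\varphi|$ is therefore bounded away from one on $[\delta a,La]$, for each fixed $L$. Using (A.2) and letting $L\to\infty$, we obtain
$$k(\sqrt{rw}-e)\to\sqrt r\,(\kappa_4-\kappa_3^2)/24.$$
This proves (c). ∎

## Appendix B. Proof of Lemma 5.1

Take any sequence $x\ge x_0$. Put $\omega=H(x)/n\to0$ and $y=\omega^{1/5}x$. Since $H(x_*)\sim n$, Potter's bounds give $\omega\ge c(x/x_*)^{-2}$, and hence $y\ge x_*$. They then give $k\,\mathbb P(|Z|>y)\le2\omega^{3/5}$. So the probability that two of the $|Z_j|$, $j\in I_i$, exceed $y$ is $O(\omega^{6/5})=o(\omega)$.

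Let $\Sigma=\sum_{j\in I_i}(Z_j\mathbf 1_{|Z_j|\le y}-\mu)$. If $y>1$, then $|\mathbb E\Sigma|\le Cy/n=o(x)$. If $y\le1$, then
$$|\mathbb E\Sigma|\le\frac Cn\Big(x_*H(x_*)+\int_{x_*}^1H(t)\,dt\Big)\le n^{-\min(1,1/\alpha)+o(1)}=o(x).$$
By (R2), $\operatorname{Var}\Sigma\le Cy^2$, and the centered summands are bounded by $2y$. For fixed $\varepsilon\in(0,1/2)$, Bernstein's inequality gives
$$\mathbb P(|\Sigma|>\varepsilon x)\le2\exp(-c\varepsilon\omega^{-1/5})=o(\omega).$$

Outside an event of probability $o(\omega)$, we thus have $\big|\xi_i-\max_{j\in I_i}|Z_j|\big|\le2\varepsilon x$. Finally,
$$\mathbb P\big(\max_{j\in I_i}|Z_j|>(1\pm2\varepsilon)x\big)\sim(1\pm2\varepsilon)^{-\alpha}\omega .$$
Let $\varepsilon\to0$. ∎
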